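# Lower Bounds for Preconditioned Toeplitz Solvers Built from Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Toeplitz solvers that first prepare auxiliary vectors from the matrix, by convolutions, truncations, reversals, conjugations and linear combinations, and then process the right-hand side with $r$ products by Toeplitz matrices formed from these vectors. The shifted conjugate gradient methods of [1,2] are of this kind. Suppose that the length of the preparation is bounded independently of the order $n$. We prove that relative error $\varepsilon$ at condition number $\kappa$ then requires $2r+1>(\kappa-1)\ln(1/\varepsilon)$ in the worst case, and $2r+1>\frac12(\sqrt\kappa-1)\ln(1/\varepsilon)$ in the positive definite case, even if the scalars are arbitrary functions of the input. Unpreconditioned iteration matches these bounds asymptotically within a factor of 2. For fixed $\kappa,\varepsilon,r$ and polylogarithmically bounded scalars, beating them takes at least $(1-o(1))\log_2\ln n$ preparation steps. This threshold is attained on a class of banded positive definite matrices that contains our positive definite examples.

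**Keywords**—Toeplitz systems of linear equations, Preconditioned conjugate gradient method, Lower bounds, Displacement rank, Inversion formulae.

## 1. INTRODUCTION

We determine how much a Toeplitz solver can gain from a preconditioner that is itself computed by a small number of convolutions.

Let $T$ be an $n\times n$ Toeplitz matrix with condition number $\kappa$. At a fixed accuracy, the conjugate gradient (CG) method uses $O(\sqrt\kappa)$ products by $T$ if $T$ is Hermitian positive definite (h.p.d.). In general, it uses $O(\kappa)$ products by $T$ and $T^H$. Pan and Schreiber [1] proposed to compute a few vectors that define $(T+\mu I)^{-1}$, and then to apply this inverse through an explicit formula of the type found in [3,4]. In the h.p.d. case, they arrive at $O(F\kappa^{1/4})$ FFTs. Pan, Zheng, Dias and Huang [2] treat a general $T$ by shifting $T^HT$. They obtain $O(F\kappa^{1/2})$ FFTs with one shift, and $O(F\kappa^{1/4})$ and $O(F\kappa^{1/6})$ with recursive shifts. Here each CG run is charged $F$ times the square root of its condition number, and $F$ is treated as a constant. One may ask how far the exponent can be lowered.

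Our answer is that *it cannot be lowered at all, uniformly in $n$*, if the final solution must have a prescribed accuracy. We consider programs with two phases. The *set-up* works on the entries of $T$ by convolutions, truncations, reversals, conjugations and linear combinations. The *solution phase* processes the right-hand side by linear combinations and $r$ products with Toeplitz matrices prepared in the set-up. The scalars may depend on the input in any way. We prove three results.

* If the set-up has any length independent of $n$, then in the worst case $r$ must be asymptotically at least half the number of products used by unpreconditioned Chebyshev iteration. Thus the estimates of [1,2] can improve on the worst-case order of CG only if $F$ grows with $n$.
* Fix $\kappa$, the accuracy, and a value of $r$ below our bound, and let the scalars be polylogarithmically bounded. Then the set-up needs $(1-o(1))\log_2\ln n$ steps, and Stage 1 of [2, Algorithm 1] needs $\Omega(\ln n/\ln\ln n)$ CG iterations. The latter cost is within a factor $\ln\ln n$ of that of a direct superfast solver [5]. For scalars bounded by a constant, a weaker bound survives when well-conditioned circulants may be inverted.
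* On a class of banded h.p.d. matrices that contains our h.p.d. examples, $(1+o(1))\log_2\ln n$ set-up steps and $r=4$ give any fixed accuracy.

Lower bounds of orders $\sqrt\kappa\ln(1/\varepsilon)$ and $\kappa\ln(1/\varepsilon)$ are known for algorithms that see an unstructured matrix only through products with vectors; see [6] and, for randomized algorithms, [7,8]. They do not apply here, since two such products reveal a Toeplitz matrix. The negative result of [9] concerns circulant-like preconditioners for multilevel matrices. The closest work on inversion formulae consists of the perturbation estimates of [10,11] and the convergence conditions for structured Newton iteration in [12]. These give sufficient accuracies for particular methods, whereas we obtain necessary costs for a whole class of methods. Our bounds are not bounds on general arithmetic complexity. For instance, they do not cover the hierarchical compression of [13], or convolutions of the right-hand side with itself.

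The proofs rest on the following observation. For a symbol with a jump, the generator of the inverse has the form $e^{i\beta t}$, where $t$ is essentially the logarithm of the distance to the jump. A short set-up produces only polynomials in $t$. Near most points, an $l$-dimensional space of polynomials resembles the polynomials of degree less than $l$, and these form an ordinary Krylov space.

Section 2 defines the programs, and Section 3 makes this observation precise. Section 4 relates it to finite matrices. Section 5 proves the bound for arbitrary scalars, and Section 6 treats the length of the set-up.

## 2. CONVOLUTION PROGRAMS

We identify $v\in\mathbb C^n$ with the polynomial $\sum_{k<n}v_kz^k$. For a function $u=\sum u_kz^k$ on the unit circle, let $T_n(u)=[u_{j-k}]_{j,k=0}^{n-1}$ and $[u]_+=\sum_{k\ge0}u_kz^k$. Then

$$T_n(u)v=[uv]_+-z^n[z^{-n}uv]_+ .\tag{1}$$

The $\phi$-circulant matrix with first column $v$ is $T_n((1+\phi z^{-n})v)$. We consider a nonsingular system $Tx=b$, where $T=T_n(f)$ and $f=\sum_{|k|<n}f_kz^k$.

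**DEFINITION 2.1.** *A set-up is a list of Laurent polynomials that begins with $1,z,z^n,f$. Each step appends*

(a) *a linear combination of earlier entries, or*

(b) *a product of two earlier entries, or*

(c) *one of $u(1/z)$, $\overline{u(\bar z)}$, $[u]_+$, for an earlier entry $u$.*

*The initial entries have weight 1. The weight of a product is the sum of the weights of its factors. In cases (a) and (c), the weight is 1 plus the largest weight of an operand.*

After $m$ steps, all weights are at most $2^m$.

**DEFINITION 2.2.** *For integers $D,r\ge1$, a $(D,r)$-program consists of a set-up with all weights at most $D$, followed by the solution phase*

$$v_0=b,\qquad v_i=T_n(u_i)\sum_{j<i}\alpha_{ij}v_j\quad(1\le i\le r),\qquad x=T_n(u_0)1+\sum_{j=0}^r\beta_jv_j,\tag{2}$$

*where $u_0,\dots,u_r$ are entries of the set-up. Its relative error is $\|x-T^{-1}b\|_2/\|T^{-1}b\|_2$. For $M\ge1$, the program is $M$-bounded if the moduli of the coefficients in each linear combination have sum at most $M$.*

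Arithmetic is exact. In our lower bounds, $T$ and $b$ are chosen *before* the program. The bounds therefore cover every rule for selecting instructions and scalars, including inner products, eigenvalue computations, branching and random choices. Bounded scalars, a restriction familiar from [14], are needed only in Section 6.

By (1), one CG iteration with $T+\mu I$ or $T^HT+\mu I$ increases weights by $O(1)$. The formulae of [3,4] are short sums of products of triangular Toeplitz or $\phi$-circulant matrices. Hence [2, Algorithm 1], run on a Toeplitz matrix with $n_B$ iterations at Stage 1 and $n_C$ at Stage 3, is a program with

$$D=O(n_B),\qquad r=O(n_C).\tag{3}$$

Its recursive versions are also programs. So is Newton iteration with generators compressed by the singular value decomposition, since compression forms linear combinations of the columns of a generator.

**DEFINITION 2.3.** *For $\sigma\in\mathbb C\setminus[-1,1]$, write $\sigma=(\omega+\omega^{-1})/2$ with $\rho=|\omega|<1$. Let $\mathcal T_n(\sigma)$ consist of the matrices $T_n(g-\sigma)$, where $g=\sum_{|k|\le\sqrt n}g_kz^k$ is real and $|g|\le1$ on the unit circle.*

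These matrices are normal, with spectrum in $[-1,1]-\sigma$. For $\kappa>1$, their condition numbers are at most $\kappa$ in each of the cases

$$\sigma=-\frac{\kappa+1}{\kappa-1},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\tag{4}$$

$$\sigma=\frac{i}{\sqrt{\kappa^2-1}},\qquad \rho=\left(\frac{\kappa-1}{\kappa+1}\right)^{1/2}.\tag{5}$$

In case (4), they are h.p.d.

## 3. SOME PROPERTIES OF A SYMBOL WITH A JUMP

Hereafter, circles carry normalized measure and $\|\cdot\|$ is the $L^2$ norm. Let $P_+$ be the orthogonal projection onto the Hardy space $H^2$ in a variable $\zeta$. Put

$$s(\zeta)=\operatorname{sign}\operatorname{Im}\zeta,\qquad t(\zeta)=\ln\frac{1+\zeta}{1-\zeta},\qquad Sv=P_+(sv)\quad(v\in H^2).$$

The function $t$ has real Taylor coefficients, vanishes at 0, and lies in $H^p$ for all $p<\infty$. On the circle, $\bar t=t(1/\zeta)=t-i\pi s$. Let $\mathcal R_D$ be the space of polynomials in $t,\bar t$ of total degree at most $D$. In particular, $s\in\mathcal R_1$. The spectral theory of $S$ is classical [15]; we derive the part that we need.

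**LEMMA 3.1.** $P_+\mathcal R_D=\mathcal R_D\cap H^2=\{p(t):\deg p\le D\}$.

PROOF. Since $s^2=1$, the space $\mathcal R_D$ is spanned by $t^k$, $k\le D$, and $st^k$, $k<D$. So its dimension is at most $2D+1$. The linearly independent functions $1,t,\dots,t^D,\bar t,\dots,\bar t^D$ therefore form a basis, and $P_+$ annihilates the last $D$ of them. ∎

For real $\tau$, put

$$w=\tanh\frac\tau2,\qquad e_\tau=\frac{\sqrt{1-w^2}}{1-w\zeta},\qquad h_\tau=(S-\sigma)^{-1}e_\tau.$$

The map $\varphi=(\zeta-w)/(1-w\zeta)$ satisfies $t\circ\varphi=t-\tau$ and $s\circ\varphi=s$. The operator $v\mapsto e_\tau\,(v\circ\varphi)$ is unitary on $L^2$ and maps $H^2$ onto itself. It thus commutes with $S$. Consequently, for every polynomial $a$,

$$h_\tau=e_\tau\,(h_0\circ\varphi),\qquad \|h_\tau\|=\|h_0\|,\qquad \|a(t)e_\tau-h_\tau\|=\|a(t+\tau)-h_0\|.\tag{6}$$

**LEMMA 3.2.** *For $l\ge1$,*

$$\min_{\deg p<l}\|p(t)-h_0\|^2=\frac{2\rho^{2l}}{1+\rho^2}\,\|h_0\|^2 .$$

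PROOF. For real $\beta$, the function $a=e^{i\beta t}$ and its reciprocal are bounded and analytic in the disc. We have $e^{\pi\beta s}a=1/\bar a$, so $P_+(e^{\pi\beta s}a)=1$. With $\lambda=\tanh\pi\beta$, this gives

$$(I+\lambda S)^{-1}1=\cosh(\pi\beta)\,e^{i\beta t},\qquad \langle(I+\lambda S)^{-1}1,1\rangle=(1-\lambda^2)^{-1/2}.$$

Comparing moments, we see that the spectral measure of $S$ at the vector $1=e_0$ is $dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$. In particular, $1,S1,\dots,S^{l-1}1$ are linearly independent. By Lemma 3.1, they span the polynomials in $t$ of degree less than $l$.

We must therefore approximate $1/(x-\sigma)$ by polynomials of degree less than $l$ in this measure. That function is a constant multiple of $1+2\sum_{k\ge1}\omega^k\cos(k\arccos x)$. This orthogonal series has squared norm $(1+\rho^2)/(1-\rho^2)$, to which the terms with $k\ge l$ contribute $2\rho^{2l}/(1-\rho^2)$. ∎

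The next lemma is the main estimate. It says that high degree does not help a space of small dimension that has to serve at many scales.

**LEMMA 3.3.** *Given $\sigma$ and $l\ge1$, there are $\eta\in(0,1)$ and $C>0$ with the following property. Let $D\ge1$, $d\ge2$ and $d\ge CD\ln d$. If polynomials $a_1,\dots,a_d$ of degree at most $D$ span a space of dimension at most $l$, then*

$$\sum_{j=1}^d\|a_j(t)e_j-h_j\|^2\ge(\rho^l+\eta)^2\,d\,\|h_0\|^2.\tag{7}$$

PROOF. Choose $\eta>0$ with $\rho^l+2\eta<\rho^l\sqrt{2/(1+\rho^2)}$. The right-hand side is less than 1, so (7) holds if all $a_j$ vanish. We exclude this case.

We first claim that some $R\ge2$ has the following property. Let $1\le k\le l$, and let $\lambda_1,\dots,\lambda_k$ be analytic and bounded by $1/R$ in the disc $|u|<R$. Then every polynomial $a$ that satisfies

$$\left(\frac d{du}-\lambda_k\right)\cdots\left(\frac d{du}-\lambda_1\right)a=0\tag{8}$$

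in this disc also satisfies

$$\|a(t)-h_0\|\ge(\rho^l+2\eta)\|h_0\|.\tag{9}$$

Otherwise, there are counterexamples $a_R$ with $R\to\infty$ and a common $k$. Write (8) as a first order system whose matrix has $\lambda_1,\dots,\lambda_k$ on the diagonal and ones on the superdiagonal. By Gronwall's inequality, its fundamental matrix, normalized at 0, converges locally uniformly to that of the system with all $\lambda_i=0$. Hence

$$a_R=\sum_{i<k}c_{i,R}\,\psi_{i,R},\qquad \psi_{i,R}(u)\to u^i/i!\quad\text{locally uniformly in }\mathbb C.$$

On the part of the circle where $|t|\le2$, the Gram matrix of the $\psi_{i,R}(t)$ has a nonsingular limit. Since $\|a_R(t)\|\le2\|h_0\|$, the $c_{i,R}$ are bounded. A subsequence of the $a_R$ thus converges locally uniformly to a polynomial $p$ of degree less than $l$. Fatou's lemma gives $\|p(t)-h_0\|\le(\rho^l+2\eta)\|h_0\|$, contrary to Lemma 3.2. The claim is proved.

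Now let $p_1,\dots,p_k$ be a basis of the span of the $a_j$. Let $W_i=W(p_1,\dots,p_i)$ be the Wronskians, with $W_0=1$. They are nonzero polynomials of degree at most $lD$. By the Frobenius factorization (see [16]), each $a_j$ satisfies (8) with

$$\lambda_i=W_i'/W_i-W_{i-1}'/W_{i-1}.$$

Indeed, by induction, the first $i$ factors map $a$ to $W(p_1,\dots,p_i,a)/W_i$.

Let $\chi$ run over the zeros of $W_1\cdots W_k$, with multiplicity. There are at most $l^2D$ of them, and $|\lambda_i(u)|\le\sum_\chi|u-\chi|^{-1}$. Put

$$\Phi(j)=\sum_\chi\frac1{1+|j-\chi|},\qquad\text{so that}\qquad\sum_{j=1}^d\Phi(j)=O(l^2D\ln d).$$

Suppose that $\Phi(j)\le1/(4R)$ and $|u|<R$. Then $|j+u-\chi|\ge(1+|j-\chi|)/2$ for every $\chi$, and so $|\lambda_i(j+u)|\le1/R$. Thus (9) applies to $a_j(\cdot+j)$. By (6), the $j$th term of (7) is at least $(\rho^l+2\eta)^2\|h_0\|^2$. The remaining indices form a fraction $O(Rl^2/C)$ of all indices, which proves (7) for large $C$. ∎

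## 4. LIFTING A PROGRAM TO THREE VARIABLES

A program can use the monomials $z$ and $z^n$. To separate them from the variable of the jump, we replace them by independent variables $\xi$ and $y$.

Order the monomials $y^i\zeta^j\xi^k$ lexicographically by $(i,j,k)$. Let $\Pi$ retain those with $(i,j,k)\ge(0,0,0)$, and let $P$ retain those with $(i,j)\ge(0,0)$. Put $Q=P-yPy^{-1}$. Each of these projections is a sum of a bounded number of one-variable truncations composed with averages. By the theorem of M. Riesz, they are bounded on $L^p$ of the torus for $1<p<\infty$. Moreover, $P$ and $Q$ act separately for each value of $\xi$, and $\Pi U-PU$ depends only on $\xi$.

Let $\mathcal G$ be the set of real measurable functions $G(\zeta,\xi)$ with $|G|\le1$. Let $\mathcal B$ be the space of bounded functions $B(\zeta,\xi)$ with no negative powers of $\zeta$.

**DEFINITION 4.1.** *Given a program and $G\in\mathcal G$, run the set-up from $1,\xi,y,G-\sigma$. Interpret the operations (c) as inversion of all three variables, conjugation of the Fourier coefficients, and $\Pi$. Let $U_i$ be the entry that corresponds to $u_i$. For $B\in\mathcal B$, put*

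$$V_0=B,\qquad V_i=Q\Big(U_i\sum_{j<i}\alpha_{ij}V_j\Big).$$

*We denote by $X(G)B$ the coefficient of $y^0$ in $\sum_j\beta_jV_j$.*

The operator $X(G)$ is linear and commutes with multiplication by bounded functions of $\xi$. The operator $S(G)B=P(GB)$ is a Hermitian contraction on the $L^2$ closure of $\mathcal B$. We put $Y(G)=(S(G)-\sigma)^{-1}$.

Suppose that $G_L\to G$ and $B_L\to B$ in $L^2$, with $G_L\in\mathcal G$ and with $B_L\in\mathcal B$ uniformly bounded. Then, for a fixed program,

$$X(G_L)B_L\to X(G)B,\qquad Y(G_L)B_L\to Y(G)B\qquad\text{in }L^2.\tag{10}$$

The first relation follows from convergence in every $L^p$, $p<\infty$, and Hölder's inequality. The second follows from the strong convergence of $S(G_L)$ to $S(G)$.

Operators act on tuples $\mathbf B=(B_1,\dots,B_d)$ componentwise, and $\|\mathbf B\|^2=\sum\|B_j\|^2$. For $\mathbf B\neq0$, the *lifted error* of the program on $(G,\mathbf B)$ is

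$$\|X(G)\mathbf B-Y(G)\mathbf B\|\,/\,\|Y(G)\mathbf B\|.$$

**LEMMA 4.1.** *Given $\sigma$ and $\theta\in(0,1]$, there is an integer $r_0\ge1$ with the following property. Let $G\in\mathcal G$ and $B_1,\dots,B_d\in\mathcal B$ be Laurent polynomials with exponents at most $L\ge1$ in modulus, and let $\mathbf B\ne0$. Put*

$$N=((r+1)D+r_0)L,\qquad q=3N(d+1),$$

$$g(z)=G(z^q,z),\qquad b(z)=\sum_{j=1}^dz^{3Nj}B_j(z^q,z).$$

*Let $n\ge4Nq$ and $0<\varepsilon\le1$. A $(D,r)$-program with lifted error at least $\varepsilon+\theta$ on $(G,\mathbf B)$ has relative error greater than $\varepsilon$ on $T_n(g-\sigma)x=b$.*

PROOF. Choose a polynomial $p$ with $|1-(\lambda-\sigma)p(\lambda)|\le\theta'=\theta/8$ on $[-1,1]$, and let $r_0=1+\deg p$.

Run the lifted program on $\sum_j\xi^{3Nj}B_j$, and also apply $p(S(G))$ to this function. All exponents of $\zeta$ have modulus at most $N$. The exponents of $\xi$ lie in $[-N,N]$ in the set-up, and in $3Nj+[-N,N]$ in the terms that come from $B_j$. These $d+1$ intervals are disjoint.

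On the triples with $|j|\le N$ and $-N\le k\le q-2N$, the map $(i,j,k)\mapsto in+jq+k$ is strictly increasing. Hence the substitution $(y,\zeta,\xi)=(z^n,z^q,z)$ preserves norms and turns $\Pi$ into $[\cdot]_+$. On monomials with $k\ge0$, it turns $Q$ into the restriction to exponents in $[0,n)$. It therefore turns the lifted computation into the actual one.

Put $\tilde x=p(T_n(g))b$. The contributions of different $B_j$, of different powers of $y$, and of the term $T_n(u_0)1$ have disjoint supports. Thus

$$\|\tilde x\|=\|p(S(G))\mathbf B\|,\qquad \|x-\tilde x\|\ge\|X(G)\mathbf B-p(S(G))\mathbf B\|.$$

By the spectral theorem, $\tilde x$ and $p(S(G))\mathbf B$ approximate $T^{-1}b$ and $Y(G)\mathbf B$ with relative error at most $\theta'$. So the relative error of $x$ is at least

$$(\varepsilon+\theta-\theta')\frac{1-\theta'}{1+\theta'}-\theta'\ge\varepsilon+\theta-6\theta'>\varepsilon.\qquad∎$$

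Part (i) of the next lemma is a form of the usual bound on the displacement rank of a product [17].

**LEMMA 4.2.** *Given a $(D,r)$-program and $G\in\mathcal G$, put $a_{j,\xi}=(X(G)e_j)(\cdot,\xi)/e_j$ for $j\ge1$.*

(i) *For almost every $\xi$, the functions $a_{j,\xi}$ span a space of dimension at most $2r+1$.*

(ii) *Suppose that $G(\zeta,\xi)=s(\zeta)$ for $\xi\in I$, where $I$ is an arc centered at 1 or the whole circle. Then, for almost every $\xi\in I$, each $a_{j,\xi}$ is a polynomial in $t$ of degree at most $rD$.*

PROOF. Fix $\xi$. Since $P_+(\zeta^{-k}e_\tau)=w^ke_\tau$ for $k\ge0$, every $A(y,\zeta)\in L^2$ satisfies $P(Ae_\tau)=(PA+\gamma)e_\tau$ for a scalar $\gamma$. Hence

$$Q(Ae_\tau)=(QA+\gamma+\gamma'y)e_\tau$$

for scalars $\gamma,\gamma'$. By induction, the input $V_0=e_\tau$ gives

$$V_i=e_\tau\sum_{k=0}^{2i}\gamma_k(\tau)A_{ik}.$$

Here the scalars $\gamma_k(\tau)$ do not depend on $i$, and the functions $A_{ik}$ do not depend on $\tau$. Explicitly, $A_{00}=1$, $A_{ik}=0$ for $k>2i$, and for $i\ge1$,

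$$A_{i,2i-1}=1,\qquad A_{i,2i}=y,\qquad A_{ik}=Q\Big(U_i\sum_{j<i}\alpha_{ij}A_{jk}\Big)\quad(k\le2i-2).$$

Every $a_{j,\xi}$ is thus a combination of the coefficients of $y^0$ in the $2r+1$ functions $\sum_i\beta_iA_{ik}$. This proves (i).

In case (ii), a set-up entry of weight $D'$ lies in $\mathcal R_{D'}[y,y^{-1}]$ for almost every $\xi\in I$. This follows by induction on the steps. The first two operations (c) use the value at $1/\xi\in I$ and preserve this space. The projection $P$ preserves it by Lemma 3.1, and $\Pi$ differs from $P$ by a constant for each $\xi$. Consequently, $A_{ik}\in\mathcal R_{iD}[y,y^{-1}]$. The coefficient of $y^0$ in $A_{ik}$ lies in $H^2$, so Lemma 3.1 gives (ii). ∎

## 5. A LOWER BOUND FOR ARBITRARY SCALARS

A banded matrix can only approximate the symbol $s$, and large scalars could amplify the difference into useful information. We prevent this by adding a generic part to the system, on which such amplification would produce a large error.

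**THEOREM 5.1.** *For all $\sigma\notin[-1,1]$ and $D,r\ge1$, there are a Laurent polynomial $g$ and a polynomial $b\ne0$ such that the following holds for all sufficiently large $n$. The matrix $T=T_n(g-\sigma)$ belongs to $\mathcal T_n(\sigma)$, and every $(D,r)$-program has relative error greater than $\rho^{2r+1}$ on $Tx=b$.*

PROOF. Put $l=2r+1$. Take $\eta,C$ from Lemma 3.3, and choose $d\ge2$ with $d\ge CrD\ln d$.

*A generic symbol.* Let $\mathcal X(G)$ be the linear span of the operators $X(G)$ on $\mathcal B$, over all $(D,r)$-programs. Expanding the linear combinations shows that it is spanned by the programs that have no step (a) and whose solution phase is a single chain of at most $r$ products. There are finitely many expressions of weight at most $D$ without step (a). Hence $\dim\mathcal X(G)$ is bounded on $\mathcal G$. Let it attain its maximum $\nu$ at $G_0$.

Choose programs $X_1,\dots,X_\nu$ that give a basis of $\mathcal X(G_0)$. There is a finite tuple $\mathbf B'$ of elements of $\mathcal B$ for which the tuples $X_i(G_0)\mathbf B'$ are linearly independent. By (10), the tuples $X_i(G)\mathbf B'$ are independent for all $G$ in a relatively open $L^2$ neighborhood $\mathcal U\subset\mathcal G$ of $G_0$. By the maximality of $\nu$,

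$$X_1(G),\dots,X_\nu(G)\ \text{ form a basis of }\mathcal X(G)\text{ for every }G\in\mathcal U.\tag{11}$$

*Insertion of the jump.* Let $G_*=s(\zeta)$ for $\xi$ in an arc $I$ centered at 1, and let $G_*=G_0$ elsewhere. Take $I$ so short that $G_*\in\mathcal U$. Let $\psi(\xi)$ be the indicator function of $I$, scaled to have norm 1. Put

$$\mathbf B=(\psi e_1,\dots,\psi e_d,\ \delta\mathbf B').$$

Since $Y(G_*)\psi e_j=\psi h_j$, we can fix $\delta>0$ so small that

$$(\rho^l+\eta/2)\,\|Y(G_*)\mathbf B\|<(\rho^l+\eta)\sqrt d\,\|h_0\|.\tag{12}$$

Let $G_L$ and $\mathbf B_L$, $L\ge1$, be the Fejér means of $G_*$ and $\mathbf B$ in both variables. They satisfy the hypotheses of (10), and $G_L\in\mathcal U$ for large $L$. We claim that for some large $L$, all $(D,r)$-programs have lifted error at least $\rho^l+\eta/2$ on $(G_L,\mathbf B_L)$. The theorem then follows from Lemma 4.1, whose $g$ and $b$ do not depend on $n$.

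*Proof of the claim.* Suppose that for every large $L$, some program $X^{(L)}$ has a smaller lifted error. By (11),

$$X^{(L)}(G_L)=\sum_ic_{i,L}X_i(G_L).$$

The tuples $X^{(L)}(G_L)\mathbf B_L$ are bounded in norm, and the tuples $X_i(G_L)\mathbf B_L$ have linearly independent limits. So the $c_{i,L}$ are bounded. Pass to a subsequence on which $c_{i,L}\to c_i$, and put $X_*=\sum c_iX_i(G_*)$. Then

$$\|X_*\mathbf B-Y(G_*)\mathbf B\|\le(\rho^l+\eta/2)\,\|Y(G_*)\mathbf B\|.\tag{13}$$

Also, $X^{(L)}(G_L)e_j\to X_*e_j$ for $j\le d$. Along a further subsequence, this convergence holds in $L^2(d\zeta)$ for almost every $\xi$. The dimension of a span cannot increase in the limit. By Lemma 4.2(i), the functions $(X_*e_j)(\cdot,\xi)/e_j$, $j\le d$, thus span a space of dimension at most $l$ for almost every $\xi$. By Lemma 4.2(ii), applied to $X_1,\dots,X_\nu$, they are polynomials in $t$ of degree at most $rD$ for almost every $\xi\in I$.

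Apply (7), multiply by $\psi^2$, and integrate over $\xi$. We obtain

$$\|X_*\mathbf B-Y(G_*)\mathbf B\|\ge(\rho^l+\eta)\sqrt d\,\|h_0\|,$$

which contradicts (12) and (13). ∎

**COROLLARY 5.1.** *Fix $\kappa>1$, $\varepsilon\in(0,1)$, $D$ and $r$. Suppose that every Toeplitz system of every order with condition number at most $\kappa$ is solved with relative error at most $\varepsilon$ by some $(D,r)$-program. Then*

$$2r+1>(\kappa-1)\ln(1/\varepsilon).\tag{14}$$

*If this is assumed only for h.p.d. systems, then*

$$2r+1>\tfrac12(\sqrt\kappa-1)\ln(1/\varepsilon).\tag{15}$$

PROOF. Theorem 5.1 gives $\rho^{2r+1}<\varepsilon$. We have $\ln(1/\rho)\le1/(\kappa-1)$ in case (5), and $\ln(1/\rho)\le2/(\sqrt\kappa-1)$ in case (4). ∎

The next table compares numbers of Toeplitz products. Chebyshev iteration has the same worst-case rate as CG; in the last column, it is applied to $T^HT$.

| Method | h.p.d. $T$ | general $T$ |
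|---|---|---|
| Chebyshev iteration | $\frac12\sqrt\kappa\ln(2/\varepsilon)+O(1)$ | $\kappa\ln(2/\varepsilon)+O(1)$ |
| one shift [1,2] | $O(F\kappa^{1/4})$ | $O(F\kappa^{1/2})$ |
| recursive shifts [2] | | $O(F\kappa^{1/4})$, $O(F\kappa^{1/6})$ |
| lower bound, set-up length independent of $n$ | $\frac14(\sqrt\kappa-1)\ln(1/\varepsilon)-\frac12$ | $\frac12(\kappa-1)\ln(1/\varepsilon)-\frac12$ |

If $F$ depends only on $\kappa$ and $\varepsilon$ and guarantees relative error $\varepsilon$, it must therefore absorb the entire gain in the exponent. The condition number identities of [1,2] are not affected. They concern the exact shifted inverse, whereas the algorithms use the matrix rebuilt from approximate generators.

## 6. THE LENGTH OF THE SET-UP

Theorem 5.1 gives neither an explicit system nor a rate at which the set-up must grow. For bounded scalars, we obtain both.

### 6.1. An Explicit Lower Bound

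**THEOREM 6.1.** *Fix $\sigma\notin[-1,1]$ and $r\ge1$. There are $c>0$ and, for every sufficiently large $n$, a system $Tx=b$ with $T\in\mathcal T_n(\sigma)$, on which every $M$-bounded $(D,r)$-program satisfying*

$$D\ln(M\ln n)\le c\ln n\tag{16}$$

*has relative error greater than $\rho^{2r+1}$.*

PROOF. Constants may depend on $\sigma$ and $r$. We take $c\le1$, so $D\le\ln n$. Put

$$l=2r+1,\qquad L=\lfloor n^{1/5}\rfloor,\qquad d=\lfloor\tfrac14\ln L\rfloor.$$

Take $\eta,C$ from Lemma 3.3. For small $c$, condition (16) implies $d\ge CrD\ln d$. Lemmas 3.3 and 4.2, with $G=s$, give

$$\sum_{j=1}^d\|X(s)e_j-h_j\|^2\ge(\rho^l+\eta)^2d\,\|h_0\|^2.\tag{17}$$

For $K\ge L$ and $j\le d$, let $s_K$ be the Fejér mean of $s$, and let $e_{j,K}$ be the Taylor polynomial of $e_j$, both of degree $K$. The Fourier coefficients of $s$ are $O(1/|k|)$. Those of $e_j$ are positive, with sum $e^{j/2}$, and $1-\tanh(j/2)\ge e^{-j}\ge L^{-1/4}$. Hence

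$$\|s_K-s\|=O(K^{-1/2}),\qquad \|e_{j,K}-e_j\|\le e^{-K^{3/4}},\qquad \|e_{j,K}\|_\infty\le\|e_j\|_\infty\le L^{1/8}.\tag{18}$$

Compare the lifted runs on $(s_K,L^{-1/8}e_{j,K})$ and $(s_{2K},L^{-1/8}e_{j,2K})$. Give the right-hand side weight 1 and extend the weight rules to the solution phase, counting $Q$ as an operation (c). All weights are then at most $r(D+2)+2\le5rD$. All exponents have modulus at most $K^2$. By the $L^1$ bound for the Dirichlet kernel, $\Pi$ and $Q$ increase the maximum norm of such polynomials by a factor $O(\ln K)$. They do not increase the $L^2$ norm.

Let $\Lambda=C_1M\ln K$ for a sufficiently large constant $C_1$. By induction, a quantity of weight $D'$ has maximum norm at most $\Lambda^{D'}$ in both runs. Its two values differ in $L^2$ by at most $D'\Lambda^{D'}$ times the larger difference of the inputs, which is $O(K^{-1/2})$.

For small $c$, we have $(2\Lambda)^{5rD}\le K^{1/8}$ for all $K\ge L$. This follows from (16) at $K=L$, and it persists because $\ln(2\Lambda)/\ln K$ decreases with $K$. Therefore

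$$\|X(s_K)e_{j,K}-X(s_{2K})e_{j,2K}\|=O(K^{-1/4}).$$

Summing over $K=L,2L,4L,\dots$ and using (10), we obtain

$$\|X(s_L)e_{j,L}-X(s)e_j\|=O(L^{-1/4}),\tag{19}$$

uniformly in $j$ and in the program.

For the exact solutions, we have

$$Y(s_L)e_{j,L}-h_j=Y(s_L)\big(e_{j,L}-e_j+P_+((s-s_L)h_j)\big).$$

This tends to zero uniformly in $j\le d$. Indeed, write $h_0=h'+h''$ with $h'$ bounded and $\|h''\|$ arbitrarily small. By (6) and (18),

$$\|(s-s_L)h_j\|\le O(L^{-3/8})\|h'\|_\infty+2\|h''\|.$$

By (17) and (19), the lifted error on $s_L$ and $(e_{1,L},\dots,e_{d,L})$ is thus at least $\rho^l+\eta/2$ for large $n$. Apply Lemma 4.1 with $\lfloor\ln n\rfloor$ in place of $D$, so that the system does not depend on the program. Then $4Nq=O(n^{2/5}\ln^3n)$. For large $n$, the lemma applies and $g=s_L(z^q)$ has degree at most $\sqrt n$. ∎

**COROLLARY 6.1.** *Fix $\sigma$, $r$ and $0<\varepsilon\le\rho^{2r+1}$, and let $M=(\ln n)^{O(1)}$. An $M$-bounded $(D,r)$-program with $m$ set-up steps that has relative error at most $\varepsilon$ on the system of Theorem 6.1 satisfies*

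$$D=\Omega(\ln n/\ln\ln n),\qquad m\ge\log_2\ln n-\log_2\ln\ln n-O(1).$$

PROOF. Condition (16) must fail, both for $D$ and for $2^m$. ∎

By (4) and (5), this applies whenever fixed $\kappa,\varepsilon,r$ violate (15) or (14), respectively. In particular, suppose that [2, Algorithm 1] has polylogarithmically bounded scalars and a fixed $n_C$ so small that (14) fails. By (3), it then needs $n_B=\Omega(\ln n/\ln\ln n)$ in the worst case. With FFTs of length at least $n$, its Stage 1 takes $\Omega(n\ln^2n/\ln\ln n)$ operations.

### 6.2. Circulant Preconditioning

We now admit one more kind of step in an $M$-bounded set-up.

(d) Let $|\phi|=1$, and let an earlier entry $u\in\mathbb C^n$ satisfy $1/M\le|u|\le M$ at the roots of $z^n=\phi$. Append the first column of the inverse of the $\phi$-circulant matrix with first column $u$.

For a suitable constant $M$, this covers Strang's preconditioner [18] for every matrix in $\mathcal T_n(\sigma)$.

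**COROLLARY 6.2.** *Fix $\sigma$, $r$ and $M$. There is $c'>0$ such that, for large $n$, every $M$-bounded program with $r$ products and $m\le c'\sqrt{\ln\ln n}$ steps (a)–(d) has relative error greater than $\frac12\rho^{2r+1}$ on the system of Theorem 6.1.*

PROOF. Replace each step (d) as follows. Restrict its operand $u$ to the exponents in $[0,n)$. Start from the $v\in\mathbb C^n$ that equals $\bar u/(2M)^2$ at the roots of $z^n=\phi$, and perform $k$ Newton steps

$$v\leftarrow v(2-uv)\bmod(z^n-\phi).$$

This takes $O(k)$ steps (a)–(c) with bounded scalars. If $1/(2M)\le|u|\le2M$ at the roots, then finally $|1-uv|\le\delta=\exp(-2^k/(2M)^4)$ there.

All exponents have modulus at most $n^2$. Truncation and interpolation at the roots therefore have norm $O(\ln n)$ with respect to maximum norms. Put $\Lambda=\ln^3n$. After $i$ original steps, the original entries have maximum norm at most $\Lambda^{2^i}$. Let $\delta_i$ be their largest distance from the modified entries in this norm. Checking the four kinds of steps gives

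$$\delta_0=0,\qquad \delta_{i+1}\le3\Lambda^{2^i}(\delta_i+\delta)\quad\text{as long as }\delta_i\le1/\Lambda.$$

We have $\|T_n(u)\|_2\le\|u\|_\infty$ and $1\le\|b\|\le(1+|\sigma|)\|T^{-1}b\|$. Hence the outputs differ by at most $\Lambda^{O(2^m)}\delta\,\|T^{-1}b\|$. A choice $k=m+O(\ln\ln\ln n)$ keeps all $\delta_i\le1/\Lambda$ and makes the relative difference $o(1)$.

For small $c'$, the modified set-up has $O(mk)\le\frac12\log_2\ln n$ steps. Its weights are at most $\sqrt{\ln n}$, so Theorem 6.1 applies. ∎

### 6.3. A Matching Algorithm

Let $\sigma<-1$, so that $f=g-\sigma$ is positive. We combine the classical factorization of a positive symbol through its logarithm, used for preconditioning in [19], with the Gohberg–Semencul formula [3]. Our purpose is only to count the steps.

Fix $\theta>0$ and a real polynomial $p$ with $|p(\lambda)-\ln\lambda|\le\theta$ on $[-1-\sigma,1-\sigma]$. Put $A=C_2\ln n$ for a sufficiently large constant $C_2$. Let $k=\lceil\sqrt{\ln\ln n}\,\rceil$, and let $J$ be the least power of 2 with $J\ge A^{1+2/k}$.

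**ALGORITHM 1.**

**Input:** *A matrix $T=T_n(f)\in\mathcal T_n(\sigma)$ and a vector $b$.*

**Output:** *An approximation $x$ to $T^{-1}b$.*

**Stage 1:** *Compute $u=[p(f)]_+-\gamma/2$, where $\gamma$ is the constant coefficient of $p(f)$.*

**Stage 2:** *By repeated squaring, compute $a=\big(\sum_{i=0}^k(-u/J)^i/i!\big)^J$. Put $a^*=z^n\overline{a(1/\bar z)}$.*

**Stage 3:** *Return $x=Zb$, where $Z=T_n(a)T_n(a)^H-T_n(a^*)T_n(a^*)^H$.*

**THEOREM 6.2.** *Fix $\sigma<-1$ and $\varepsilon>0$. For a sufficiently small fixed $\theta$ and all large $n$, Algorithm 1 has relative error at most $\varepsilon$ for all $T\in\mathcal T_n(\sigma)$ and $b\neq0$. It is an $O(1)$-bounded program with $r=4$ and $\log_2\ln n+O(\sqrt{\ln\ln n})$ set-up steps.*

PROOF. The number of steps is $\log_2J+O(k)$, and the scalars are bounded in terms of $\sigma$ and $p$.

On the circle, $2\operatorname{Re}u=p(f)$. The bound for the Dirichlet kernel gives $|u|\le A$ there, and hence in the closed disc. Since $A/J\to0$ and $J(A/J)^{k+1}\le1/A$, we have

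$$a=e^{-u}\big(1+O(1/A)\big)$$

in the closed disc. Thus $a$ has no zeros there, and $\big|\ln(|a|^2f)\big|\le\theta+o(1)$ on the circle. Also, $\deg a=O(kJ\sqrt n)<n$.

The function $|a|^{-2}a=1/\bar a$ has no positive powers of $z$. So the first column of the inverse of the h.p.d. matrix $T_n(|a|^{-2})$ is $\overline{a(0)}\,a$. The Gohberg–Semencul formula for this matrix reads $T_n(|a|^{-2})^{-1}=Z$. Therefore

$$\|ZT-I\|_2\le\|a\|_\infty^2\,\big\|f-|a|^{-2}\big\|_\infty\le\varepsilon$$

for small $\theta$ and large $n$. ∎

Combining this with Corollary 6.1, we obtain the threshold with its leading constant.

**COROLLARY 6.3.** *Fix $\sigma<-1$, $r\ge4$ and $0<\varepsilon\le\rho^{2r+1}$. The least number of steps (a)–(c) with which $(\ln n)$-bounded programs with $r$ products solve all systems with $T\in\mathcal T_n(\sigma)$ to relative error $\varepsilon$ is $(1+o(1))\log_2\ln n$.*

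We have not proved the lower half of this statement for unbounded scalars, nor the upper half for Toeplitz matrices outside these banded h.p.d. classes.
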